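# A Short Proof of the Convergence Rate of Least-Squares Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares conditional density estimation (LS-CDE) fits a conditional density by minimizing a regularized squared error. Sugiyama et al. (2010) stated that its function-space version has $L_2$ error $\mathcal O_p(\lambda_n^{1/2})$ when the regularization parameter satisfies $\lambda_n\to0$ and $\lambda_n^{-1}=o(n^{2/(2+\gamma)})$. Here the model contains the truth, the regularizer bounds $|g|$ and $\int|g|\,\mathrm dy$ for each model function $g$, and the level sets of the regularizer satisfy a uniform bracketing entropy bound with exponent $\gamma<2$. Existing proofs of such rates rely on maximal inequalities for bracketing classes. In this paper, we give a short proof that uses no result from empirical process theory. The idea is to approximate each loss function by an *increasing* sequence. The increments are then non-negative, so Markov's inequality controls their lower tails without truncation. The proof also gives a finite-sample bound. Two examples show that the absolute values and the uniformity, which the original statement leaves implicit, cannot simply be dropped.

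**Keywords:** Conditional density estimation, density ratio estimation, convergence rate, bracketing entropy, chaining

## 1 Introduction

A conditional density $p(y|x)$ is the ratio of a joint density to a marginal density. LS-CDE [13] estimates this ratio in one step under the squared loss. Its main guarantee, Theorem 1 of [13], is a non-parametric convergence rate under a bracketing entropy condition. That paper omits the proof and refers to the analyses of related log-loss estimators in [12] and in the conference version of [9].

The argument of [9] compares the objective values of the estimate and the truth, applies a modulus-of-continuity theorem [14, Lemma 5.14] to two empirical processes, and then separates four cases. Analyses of squared-loss density ratio estimators [5, 17] also build on uniform deviation bounds for bracketing classes. However, these bounds contain most of the difficulty. Their standard proofs combine chaining with Bernstein's inequality and an adaptive truncation of the increments [10, 11].

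Operator methods avoid bracketing, and have recently been applied to conditional density estimation [3]. However, they require a reproducing kernel Hilbert space, whereas the theorem of [13] allows a general set of functions and a general regularizer.

In this paper, we prove that theorem from first principles. Our starting point is that a minimizer of the empirical loss can be misled only by a loss that looks *too small*, so only lower deviations matter. Averages of non-negative variables have sub-Gaussian lower tails as soon as their second moments are finite. We therefore build a chain in which every increment after the initial term is non-negative. This removes the truncation, and it gives the deviation bound in a form that needs no case analysis.

Section 2 states the assumptions and contains the entire proof. Section 3 compares it with earlier arguments and credits its ingredients. Section 4 gives two examples concerning the assumptions, and Section 5 concludes.

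## 2 A New Proof of the Convergence Rate

In this section, we state the theorem, establish two lemmas, and apply them to LS-CDE.

### 2.1 Problem Formulation

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. samples from a distribution $P$ on $\mathcal D_{\mathrm X}\times\mathcal D_{\mathrm Y}$ with density $p(x,y)$. Suppose that $p(x)>0$ on $\mathcal D_{\mathrm X}$, and put $r(x,y):=p(x,y)/p(x)$. We write

$$
Pf:=\int f\,\mathrm dP,\qquad P_nf:=\frac1n\sum_{i=1}^nf(x_i,y_i),
$$

$$
\|f\|_P^2:=Pf^2,\qquad \|g\|_2^2:=\iint g(x,y)^2p(x)\,\mathrm dx\,\mathrm dy .
$$

Let $\mathcal G$ be a set of real measurable functions on $\mathcal D_{\mathrm X}\times\mathcal D_{\mathrm Y}$, and let $R:\mathcal G\to[0,\infty)$ be a regularizer. The estimator analyzed in [13, Section 2.4] is

$$
\widehat r\in\operatorname*{argmin}_{g\in\mathcal G}\big[P_nL_g+\lambda_nR(g)^2\big],\qquad
L_g(x,y):=\frac12\int g(x,y')^2\,\mathrm dy'-g(x,y). \tag{1}
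$$

As in [13], we take the existence of a minimizer for granted.

Put $\mathcal G_m:=\{g\in\mathcal G\mid R(g)\le m\}$. A *bracket* $[a,b]$ is the set of functions lying pointwise between measurable functions $a\le b$, and its *width* is $\|b-a\|_2$. The *bracketing entropy* $\mathcal H_{[]}(\mathcal G_m,\epsilon)$ is the logarithm of the smallest number of brackets of width at most $\epsilon$ that cover $\mathcal G_m$. We assume the following.

**(A1)** For all $g\in\mathcal G$ and all $(x,y)$, we have $g(x,y)\le R(g)$ and $\int g(x,y')^2\,\mathrm dy'\le R(g)^2$.

**(A2)** $r\in\mathcal G$ and $R(r)<M$. Enlarging $M$ if necessary, we take $M\ge2$.

**(A3)** There are $A>0$ and $0<\gamma<2$ such that $\mathcal H_{[]}(\mathcal G_m,\epsilon)\le A(m/\epsilon)^\gamma$ for all $m\ge M$ and $0<\epsilon\le m$.

Assumption (A1) follows from

$$
\max\Big\{\sup_x\int|g(x,y)|\,\mathrm dy,\ \sup_{x,y}|g(x,y)|\Big\}\le R(g). \tag{2}
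$$

This is the condition of [13], where it is printed without absolute values. For non-negative functions the two versions coincide. Assumption (A3) is the condition $\mathcal H_{[]}=\mathcal O((M/\epsilon)^\gamma)$ of [13], with a constant that does not depend on the radius, as in [9]. Section 4 shows that the theorem would be false under the other reading of either condition. We assume no convexity of $\mathcal G$ or $R$, and $\mathcal D_{\mathrm Y}$ may be unbounded.

### 2.2 Convergence Rate

**Theorem 1** *Assume (A1)–(A3). There is a constant $c$, depending only on $A$ and $\gamma$, with the following property. If $0<\lambda_n\le1$ and $n\lambda_n^{1+\gamma/2}\ge c$, then on an event of probability at least*

$$
1-\frac{\log_2(18/\lambda_n)}{1-2^{-\gamma}}\exp\big(-\lambda_n^{-\gamma/2}\big),
$$

*every minimizer in Eq.(1) satisfies*

$$
\|\widehat r-r\|_2^2\le5M^2\lambda_n .
$$

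*In particular, if $\lambda_n\to0$ and $\lambda_n^{-1}=o(n^{2/(2+\gamma)})$, then $\|\widehat r-r\|_2=\mathcal O_p(\lambda_n^{1/2})$.*

The last sentence is the theorem of [13]. It follows from the finite-sample bound because its hypotheses give $n\lambda_n^{1+\gamma/2}\to\infty$ and make the stated probability tend to one.

### 2.3 Lower Deviation of a Single Function

Our only probabilistic tool is the following classical bound (cf. [7]).

**Lemma 1** *Let $w\in L_2(P)$ and $t,u>0$, and suppose that $tw\ge-1$. Then, with probability at least $1-e^{-u}$,*

$$
(P-P_n)w\le tPw^2+\frac{u}{nt}.
$$

*Proof.* Since $e^{-v}\le1-v+v^2$ for $v\ge-1$,

$$
Pe^{-tw}\le1-tPw+t^2Pw^2\le\exp(-tPw+t^2Pw^2).
$$

By independence, $\exp\{nt(P-P_n)w-nt^2Pw^2\}$ has expectation at most one. Markov's inequality gives the claim. ∎

Note that for $w\ge0$, *every* $t>0$ is allowed, however large $w$ may be.

### 2.4 Chaining from Below

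We now extend Lemma 1 to a class of functions.

**Lemma 2** *Let $0<\gamma<2$ and $A'>0$, and let $\mathcal F\subset L_2(P)$ be a set of real functions $f\ge-1$. Suppose that for each $\epsilon\in(0,1]$ there is a set $\mathcal L_\epsilon$ of at most $\exp(A'\epsilon^{-\gamma})$ measurable functions (possibly taking the value $-\infty$) such that every $f\in\mathcal F$ has some $l\in\mathcal L_\epsilon$ with*

$$
l\le f\quad\text{and}\quad\|f-l\|_P\le\epsilon .
$$

*Then there is a constant $C>0$, depending only on $A'$ and $\gamma$, with the following property. If $t,\delta\in(0,1]$ and $nt^2\delta^{2+\gamma}\ge1$, then with probability at least $1-\exp(-\delta^{-\gamma})/(1-2^{-\gamma})$,*

$$
(P-P_n)f\le2tPf^2+Ct\delta^2\qquad\text{for all }f\in\mathcal F .
$$

*Proof.* Put $\epsilon_k:=2^{-k}\delta$ for $k\ge0$. For each $f\in\mathcal F$, fix approximations $l_k\in\mathcal L_{\epsilon_k}$ as in the hypothesis, and define

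$$
s_k:=\max(-1,l_0,\dots,l_k),\qquad w_0:=s_0,\qquad w_k:=s_k-s_{k-1}\quad(k\ge1).
$$

Then $-1\le s_0\le s_1\le\dots\le f$ and $\|f-s_k\|_P\le\epsilon_k$. For $k\ge1$ we have $0\le w_k\le f-s_{k-1}$. Hence

$$
Pw_0^2\le2Pf^2+2\delta^2,\qquad Pw_k^2\le4\epsilon_k^2\quad(k\ge1). \tag{3}
$$

The function $w_k$ is determined by $l_0,\dots,l_k$. So, as $f$ varies, the number of possible $w_k$ is at most

$$
\exp\Big(A'\sum_{j\le k}\epsilon_j^{-\gamma}\Big)\le\exp(B\epsilon_k^{-\gamma}),\qquad B:=\frac{A'}{1-2^{-\gamma}} .
$$

Let $\rho:=2^{\gamma/2-1}<1$. Apply Lemma 1 to every possible $w_k$ with the parameters

$$
t_k:=t(4\rho)^k,\qquad u_k:=(B+1)\epsilon_k^{-\gamma}.
$$

This is allowed because $t_0w_0\ge-1$ and $w_k\ge0$ for $k\ge1$. Since $\epsilon_k^{-\gamma}\ge\delta^{-\gamma}+k\gamma\log2$, the total failure probability is at most

$$
\sum_{k\ge0}\exp(-\epsilon_k^{-\gamma})\le\frac{\exp(-\delta^{-\gamma})}{1-2^{-\gamma}} .
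$$

Suppose that no failure occurs. Our choice of parameters gives

$$
t_k\epsilon_k^2=t\delta^2\rho^k,\qquad
\frac{u_k}{nt_k}=\frac{(B+1)\rho^k}{nt\delta^{\gamma}}\le(B+1)t\delta^2\rho^k .
$$

Summing the bounds of Lemma 1 over $k\le K$ and using Eq.(3), we obtain, for every $f$ and $K$,

$$
(P-P_n)s_K\le2tPf^2+Ct\delta^2,\qquad C:=\frac{B+5}{1-\rho}.
$$

Finally, $f-s_K\ge0$ implies $(P-P_n)(f-s_K)\le P(f-s_K)\le\epsilon_K$. Adding the last two inequalities and letting $K\to\infty$ completes the proof. ∎

### 2.5 Proof of Theorem 1

Write $\lambda:=\lambda_n$, and let $f_g:=L_g-L_r$ be the excess loss. Since $p(x,y)=r(x,y)p(x)$, expanding the square gives

$$
Pf_g=\tfrac12\|g-r\|_2^2 . \tag{4}
$$

**Step 1: The loss on $\mathcal G_m$.** Fix $m\ge M$. Since $0\le r\le M$ and $\int r\,\mathrm dy=1$, we have $L_r\le M/2$. By (A1), $L_g\ge-m$ for $g\in\mathcal G_m$. Thus

$$
f_g\ge-2m\ge-m^2\qquad(g\in\mathcal G_m). \tag{5}
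$$

If $g,g'\in\mathcal G_m$ and $|g-g'|\le\Delta$, then the Cauchy–Schwarz inequality and (A1) give

$$
|f_g-f_{g'}|\le D_\Delta,\qquad D_\Delta(x,y):=m\Big(\int\Delta(x,y')^2\,\mathrm dy'\Big)^{1/2}+\Delta(x,y).
$$

Using $r\le M$ for the second term, we have

$$
\|D_\Delta\|_P\le(m+\sqrt M)\|\Delta\|_2\le2m\|\Delta\|_2 . \tag{6}
$$

In particular, the choice $g'=r$ and $\Delta=|g-r|$ yields

$$
Pf_g^2\le4m^2\|g-r\|_2^2 . \tag{7}
$$

**Step 2: A uniform lower bound.** We apply Lemma 2 to $\mathcal F:=\{f_g/m^2\mid g\in\mathcal G_m\}$, whose members are at least $-1$ by Eq.(5).

Given $\epsilon\in(0,1]$, use (A3) to cover $\mathcal G_m$ by at most $\exp(16A\epsilon^{-\gamma})$ brackets of width at most $m\epsilon/4$. For each bracket $[a,b]$ that meets $\mathcal G_m$, pick $g'\in[a,b]\cap\mathcal G_m$ and put $l:=(f_{g'}-D_{b-a})/m^2$. Every $g\in[a,b]\cap\mathcal G_m$ then satisfies

$$
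0\le f_g/m^2-l\le2D_{b-a}/m^2 ,
$$

and the right-hand side has $\|\cdot\|_P$-norm at most $\epsilon$ by Eq.(6). So Lemma 2 applies with $A'=16A$, and its constant $C$ does not depend on $m$.

Take $\delta:=\lambda^{1/2}$, $t:=\min\{1/32,\,1/(4C)\}$, and $c:=t^{-2}$. Then $nt^2\delta^{2+\gamma}\ge1$ by hypothesis. Lemma 2 and Eq.(7) give

$$
(P-P_n)f_g\le8t\|g-r\|_2^2+Ct\lambda m^2\le\tfrac14\|g-r\|_2^2+\tfrac14\lambda m^2 .
$$

By Eq.(4), this means that

$$
\tfrac14\|g-r\|_2^2\le P_nf_g+\tfrac14\lambda m^2\qquad\text{for all }g\in\mathcal G_m, \tag{8}
$$

except on an event of probability at most $\exp(-\lambda^{-\gamma/2})/(1-2^{-\gamma})$.

**Step 3: The estimator.** Let $\widehat m$ be the smallest of $M,2M,4M,\dots$ with $R(\widehat r)\le\widehat m$. Then $\widehat m^2\le M^2+4R(\widehat r)^2$. Comparing $\widehat r$ with $r$ in Eq.(1) gives $P_nf_{\widehat r}+\lambda R(\widehat r)^2\le\lambda M^2$, and hence

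$$
P_nf_{\widehat r}+\tfrac14\lambda\widehat m^2\le\tfrac54\lambda M^2 . \tag{9}
$$

By Eq.(5), $P_nf_{\widehat r}\ge-2\widehat m$. So Eq.(9) forces $\widehat m\le8/\lambda+5M\le9M/\lambda$, whatever the sample is. Thus $\widehat m$ lies in a fixed set of at most $\log_2(18/\lambda)$ radii.

By the union bound, Eq.(8) holds for all these radii with the probability stated in the theorem. On that event, Eq.(8) with $g=\widehat r$ and $m=\widehat m$, followed by Eq.(9), gives $\|\widehat r-r\|_2^2\le5M^2\lambda$. ∎

The event used above is defined by countably many inequalities for fixed functions. It is therefore measurable, and no measurability of suprema is needed.

## 3 Discussions

In this section, we compare the proof with existing ones and identify the ideas that it borrows.

### 3.1 Proofs via a Modulus of Continuity

The closest earlier arguments are those for penalized density ratio estimators [5, 9, 17], which follow the general scheme of [14]. They split the empirical process into parts and bound each part separately. In [9], the resulting inequality mixes fractional powers of the error and of the regularizer, and it is solved case by case.

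We keep two standard devices from this scheme: the comparison of $\widehat r$ with $r$, and the use of dyadic radii. However, we treat the excess loss as a single function, and Lemma 2 is linear in $Pf^2$. The fluctuation is then absorbed directly by the risk and the penalty. No localization in $\|g-r\|_2$ is needed, and the proof ends by joining Eqs.(8) and (9). Deviation bounds with such a quadratic compensation are familiar from offset processes [6].

### 3.2 Chaining with Adaptive Truncation

Chaining with brackets goes back to Dudley [2]. With $L_2$ brackets, the increments of the chain have small variance but need not be uniformly small. Bernstein's inequality alone is therefore insufficient at fine scales. The adaptive truncation of Bass [1] and Ossiander [10] handles this by stopping the chain at a level that depends on the sample point, and by bounding the resulting remainders separately; see [11, 15].

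In Lemma 2, the same obstacle would appear as an upper limit on $t_k$. There is no such limit, because $w_k\ge0$. The sign also disposes of the final remainder $f-s_K$. This is the main simplification, since it replaces the imported maximal inequality by a complete proof of about half a page.

### 3.3 One-sided Bounds and Nested Brackets

The ingredients of Lemma 2 are known individually. Lemma 1 is a form of the lower-tail inequality for non-negative variables [7]. One-sided deviation bounds under bracketing were used for likelihood ratios in [16], and the principle that lower bounds on non-negative processes need only weak assumptions is central to [8]. Nesting the approximations is standard [15], and nested monotone bracketing covers of $[0,1]$-valued classes are used with Orlicz-norm bounds in [4].

Our contribution is to combine increasing lower approximations with the lower-tail inequality so that truncation becomes unnecessary. We are not aware of an earlier proof that does this.

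## 4 Illustrative Examples

Here we justify the two readings adopted in Section 2.1. In both examples, $P$ is uniform on $[0,1]^2$, so that $r\equiv1$, and we take $M=2$, $\gamma=1$, and $\lambda_n=n^{-1/2}$. The asserted rate would then be $\mathcal O_p(n^{-1/4})$. Neither example is used in the proof of Theorem 1.

### 4.1 Signed Functions

Suppose that Eq.(2) is imposed without absolute values. For $k\ge1$, let $I_k:=(2^{-k},2^{-k+1}]$ and

$$
g_k(x,y):=1-k^{-1}2^{k/2}\mathbf 1_{I_k}(x).
$$

Take $\mathcal G:=\{r,g_1,g_2,\dots\}$ with $R(r)^2:=2$ and $R(g_k)^2:=2-1/k$. The signed condition holds because $g\le1\le R(g)$ on $\mathcal G$.

We have $\|g_k-r\|_2=1/k$. The class is covered by the singletons $g_1,\dots,g_K$ and the bracket $[\inf_{k>K}g_k,\,r]$, whose width is at most $K^{-1/2}$. Its entropy is thus at most $\log(1+\lceil\epsilon^{-2}\rceil)$, and (A3) holds.

On this class, $L_g=\frac12(g-1)^2-\frac12$. Let $k_0$ be the first index such that $I_{k_0}$ contains no $x_i$. Then $g_{k_0}$ has a strictly smaller objective value than $r$ and than every $g_k$ with $k>k_0$. Hence $\|\widehat r-r\|_2\ge1/k_0$. For $n\ge2$, we have $k_0\le\lceil2\log_2n\rceil$ with probability at least $1-1/n$, so the asserted rate fails.

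The distinction disappears when $\mathcal G$ is a linear space, $R(-g)=R(g)$, and $\mathcal D_{\mathrm Y}$ has finite volume $V$. The signed condition then gives $|g|\le R(g)$. Replacing $(R,\lambda_n)$ by $(\kappa R,\lambda_n/\kappa^2)$ with $\kappa^2=\max(1,V)$ leaves the estimator unchanged and yields (A1).

### 4.2 Entropy at a Single Radius

Suppose that (A3) is imposed only at $m=M$. Let $\mathcal G$ consist of $r$, with $R(r):=1$, and of the functions $3\cdot\mathbf 1_S$ for finite sets $S\subset[0,1]^2$, with $R(3\cdot\mathbf 1_S):=3$. Then Eq.(2) holds, and $\mathcal G_M=\{r\}$ has entropy zero.

The objective equals $-\frac12+\lambda_n$ at $r$, and it equals $-3+9\lambda_n$ when $S$ contains the sample. For large $n$, every minimizer therefore vanishes almost everywhere, and $\|\widehat r-r\|_2=1$.

The distinction disappears when $\mathcal G$ is a linear space and $R$ is positively homogeneous. In that case $\mathcal G_m=(m/M)\mathcal G_M$, so the entropy bound at one radius implies (A3).

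## 5 Conclusions and Outlook

We gave a self-contained proof of the LS-CDE convergence rate under (A1)–(A3), for the full range $0<\gamma<2$. It consists of an exponential Markov bound, one increasing chain, and a union bound over the size of the regularizer. Its finite-sample form also allows $\lambda_n=c'n^{-2/(2+\gamma)}$ for a sufficiently large constant $c'$. This gives the rate $\mathcal O_p(n^{-1/(2+\gamma)})$ with no logarithmic factor.

Like the original theorem, our result concerns the function-space estimator (1). It does not cover the practical algorithm of [13], which penalizes the coefficient vector and then clips and renormalizes the solution.

Lemma 2 uses nothing specific to conditional densities. It would be interesting to see how far it shortens the analysis of other losses that are bounded below, and whether it extends to dependent samples.
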